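# Dimension-Dependent Limits of Performance for Convex Optimization with a Double Integrator

Claude

*Autonomous unpublished manuscript*

Abstract— **Hybrid heavy ball algorithms steer a double integrator to the minimizers of an unknown objective function. This paper bounds how well any deterministic controller can perform this task in $\mathbb R^n$. The objective is smooth and convex, with quadratic growth and condition number $\kappa$. Measurements are exact, and the constants of the class are known. Performance is measured by arrival time multiplied by fuel, per unit of the initial distance bound. For $\kappa\le e^n$, its minimax value is $\min\{\kappa^{1/4},\sqrt n\log(2+\kappa/n^2)\}$, up to absolute constants. For every larger $\kappa$, it lies between constant multiples of $n^{3/2}$ and $(n\log 2n)^{3/2}$. The lower bounds allow arbitrary local measurements and knowledge of the optimal value. The upper bounds use only the velocity and the gradient, and one of them builds on a recent theorem on chasing nested convex bodies. With a saturated input and $\kappa\ge e^n$, the minimax arrival time grows as $n^{3/4}$, up to a logarithmic factor.**

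## I. Introduction

We study the problem of steering the double integrator

$$\dot z_1=z_2,\qquad \dot z_2=u,\qquad z_1,z_2,u\in\mathbb R^n,\tag{1}$$

to the minimizers of a convex function $L$ that can be measured only at the current position $z_1$. The heavy ball method [1] is the feedback $u=-\lambda z_2-\gamma\nabla L(z_1)$. In [2], Hustig-Schultz and Sanfelice take this view of the method and design supervisors that switch between two choices of $(\lambda,\gamma)$. One design is based on measurements of $L$ and $\nabla L$, and the other on measurements of $\nabla L$. They state stability and robustness results for $n=1$, note that their arguments extend to $\mathbb R^n$, and report large reductions in settling time. This raises the question of how much any controller for (1) can achieve, and whether the scalar case is representative.

Related hybrid algorithms appear in [3] and [4]. In [5], the exact decay rate of the heavy ball flow with constant friction is given for strongly convex functions. In [6], continuous-time lower bounds are derived for smooth autonomous algorithms of fixed order, under a normalization of their gain. Those bounds come from linearization, hence from quadratic objectives. Quadratics pose no obstacle to a general controller, which can identify the Hessian through arbitrarily small motions.

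Classical complexity bounds [7], [8], like the minimum-time formulation in [9], count gradient evaluations. A controller for (1) receives a continuum of evaluations in every time interval, and pays for acceleration instead. The closest geometric problem is nested convex body chasing, in which a point without inertia pays for distance traveled. In [10], a competitive ratio $O(\sqrt{d\log d})$ is obtained in $d$-dimensional Euclidean space, and in [11] the logarithm is removed. In [12], chasing is used to bound oracle complexity.

Our main contribution is the dependence on dimension of the best possible tradeoff between time and fuel for (1). We construct a family of strongly convex objectives that gives the lower bound

$$\Gamma(n,\kappa):=\min\Big\{\kappa^{1/4},\ \sqrt n\,\log\big(2+\kappa/n^2\big),\ n^{3/2}\Big\},\tag{2}$$

up to an absolute constant, for every deterministic controller. We then design gradient-based algorithms that attain it, up to a constant when $\kappa\le e^n$ and up to a factor of order $\log^{3/2}(2n)$ otherwise. Thus conditioning costs only a bounded factor when $n=1$, but not in general. Moreover, measuring $L$ in addition to $\nabla L$ gains at most a constant factor when $\kappa\le e^n$.

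Section II collects notation and the cited results that we use. Section III states the main theorem, proves the lower bound, and gives two algorithms. Section IV gives a third algorithm and treats input saturation.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $|x|_S$ for the distance from $x$ to $S$, and $s_+=\max\{s,0\}$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. For brevity, the position $z_1$ is written $x$.

### B. Preliminaries on Convexity

If $f$ is convex, has minimum value zero, and has a $\beta$-Lipschitz gradient, then [8, Theorem 2.1.5]

$$|\nabla f(x)-\nabla f(y)|^2\le\beta\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad |\nabla f(x)|^2\le2\beta f(x).\tag{3}$$

In particular, $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz. The next two results are used only for upper bounds.

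*Theorem 2.1: (Nested convex body chasing [11]) There is an absolute integer $\chi\ge1$ with the following property. For each $d\ge1$ and $r>0$, there is an online rule that receives convex bodies $r\mathbb B=K_0\supset K_1\supset\cdots$ in $\mathbb R^d$, one at a time, and selects points $y_i\in K_i$ with $y_0=0$ and*

$$\sum_i|y_i-y_{i-1}|\le\chi r\sqrt d.$$

This is the $O(\sqrt d)$ competitive ratio, applied to sequences whose offline cost is at most $r$. The rule can be taken deterministic, since replacing a random selection by its mean preserves feasibility and does not increase expected movement.

*Lemma 2.2: (Gaussian centroids [13], [14]) Let $\nu$ be a Gaussian measure with covariance $s^2I$, conditioned on a convex set with nonempty interior. Then the covariance of $\nu$ is at most $s^2I$, and every closed halfspace containing the mean of $\nu$ has measure at least $1/e$.*

## III. Limits of Performance for the Double Integrator

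### A. Motivation and Problem Statement

Settling time alone has no positive lower bound: replacing $(\lambda,\gamma)$ by $(a\lambda,a^2\gamma)$ runs the heavy ball $a$ times faster. This also multiplies the fuel $\int|u|\,dt$ by $a$. The product of time and fuel is unaffected, and we call it the *effort*. If a minimizer at distance $R$ is known in advance, the infimal effort of a rest-to-rest transfer is $2R$.

**Problem (⋆):** Find the least effort with which a controller can guarantee arrival at the minimizers when $L$ is unknown. □

### B. Modeling

Fix $0<\mu\le\ell$ and $R,T>0$, all known to the controller, and let $\kappa=\ell/\mu$. The plant starts at rest at the origin. Let $\mathcal F$ be the class of functions on $\mathbb R^n$ that satisfy the following assumption.

*Assumption 3.1: (Properties of $L$)*

- (A1) $L$ is convex and $\nabla L$ is $\ell$-Lipschitz.
- (A2) The set $\mathcal A_1$ of minimizers is nonempty, $\min L=0$, and $|0|_{\mathcal A_1}\le R$.
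- (A3) $L(x)\ge\frac\mu2|x|_{\mathcal A_1}^2$ for all $x$.

The normalization $\min L=0$ reveals the optimal value to the controller. Our algorithms never measure $L$, so they do not rely on it.

*Definition 3.2: (Controller)* A controller assigns to each $L\in\mathcal F$ an integrable input $u_L:[0,T]\to\mathbb R^n$, with position trajectory $x_L$, subject to one condition. If $L,L'\in\mathcal F$ agree on a neighborhood of $x_L([0,t])$, then $u_L=u_{L'}$ almost everywhere on $[0,t]$.

This allows unlimited memory and computation, logic variables, timers, and measurements of any derivatives of $L$ that exist. It covers every deterministic supervisor driven by the outputs considered in [2]. Define

$$\mathcal E(n,\kappa):=\inf\ \sup_{L\in\mathcal F}\ \frac TR\int_0^T|u_L|\,dt,$$

where the infimum is over controllers that achieve $z(T)\in\mathcal A_1\times\{0\}$ for all $L\in\mathcal F$. Rescaling time, space, and $L$ shows that this quantity depends only on $n$ and $\kappa$.

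*Theorem 3.3: (Minimax effort) For all $n\ge1$ and $\kappa\ge1$, with $\Gamma$ as in (2):*

1. *$\mathcal E(n,\kappa)\ge c\,\Gamma(n,\kappa)$. The same bound holds if the controller is only required to achieve $|x(T)|_{\mathcal A_1}\le R/2$.*
2. *If $\kappa\le e^n$, then $\mathcal E(n,\kappa)\le C\,\Gamma(n,\kappa)$.*
3. *If $\kappa\ge e^n$, then $c\,n^{3/2}\le\mathcal E(n,\kappa)\le C(n\log2n)^{3/2}$.*

*The upper bounds are achieved by controllers that measure only $z_2$ and $\nabla L(z_1)$.*

*Example 3.4:* For $n=1$, the minimax effort is bounded uniformly in $\kappa$. As $n\to\infty$, it has exact order $n^{1/4}$ for $\kappa=n$, order $\sqrt n\log n$ for $\kappa=n^3$, and order $n^{3/2}$ for $\kappa=e^n$.

### C. Lower Bound for Arbitrary Local Measurements

We use a chain of coupled coordinates, as in [8], with dead zones, as in [15]. Two features are adapted to the present problem. The links have geometrically varying stiffness, which trades condition number for wider dead zones. Also, the trajectory is sampled at times determined by its fuel consumption, so that a continuum of measurements uses up few dimensions.

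Let $N\ge1$ be an integer with $2N\le n$, let $\eta\in(0,1]$, and set

$$p_i=\frac{(1+\eta)^{N-i}-1}{\eta},\qquad 0\le i\le N.$$

For an orthonormal frame $w=(w_1,\dots,w_N)$, write $y_i=\langle w_i,x\rangle$ and define

$$L_w(x)=\frac12|x|^2-p_0y_1+\sum_{i=1}^{N-1}\frac{p_i}{\eta}\Big((1+\eta)y_i-y_{i+1}-\frac\eta2\Big)_+^2+\text{const}.\tag{4}$$

We call the $i$th summand *link $i$*.

The function $L_w$ is $1$-strongly convex. At $x^*=\sum_iw_i$, its derivative along $w_i$ is $1+(1+\eta)p_i-p_{i-1}=0$, and its derivatives orthogonal to the frame vanish. Hence $x^*$ is the minimizer. The constant that makes $L_w(x^*)=0$ does not depend on $w$.

The linear map $y\mapsto((1+\eta)y_i-y_{i+1})_i$ has norm at most $3$. So $\nabla L_w$ has Lipschitz constant at most

$$1+18p_0/\eta\le18e^{\eta N}/\eta^2.$$

*Lemma 3.5: (Effort needed to traverse the chain) Let $\mu=1$, $R=\sqrt N$, and $\kappa\ge18e^{\eta N}/\eta^2$, so that every $L_w$ belongs to $\mathcal F$. If a controller achieves $|x(T)-x^*|\le R/2$ for every frame $w$, then for some frame*

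$$\frac TR\int_0^T|u|\,dt\ge\frac{\eta N^{3/2}}{28}.$$

*Proof:* Let $\delta=\eta/7$. We successively fix vectors $w_1,\dots,w_k$, a time $t_k<T$, and a subspace $S_k$ of dimension at most $3k$ containing those vectors. Call a frame *$k$-compatible* if it begins with $w_1,\dots,w_k$ and its other vectors are orthogonal to $S_k$. We maintain the property that all $k$-compatible frames produce the same input on $[0,t_k]$, and that their common trajectory satisfies

$$x(t_k),\dot x(t_k)\in S_k,\qquad |x(t)|_{S_k}\le\delta\quad\text{for }t\le t_k.$$

Start with $t_0=0$ and $S_0=\{0\}$.

Suppose $k\le N/2$. A $k$-compatible frame exists because $n-3k\ge N-k$. Choose one, which fixes $w_{k+1}$, and consider its trajectory. Let $t_{k+1}$ be the first $t\in(t_k,T]$ such that

$$(t-t_k)\int_{t_k}^t|u|\,ds=\delta,\tag{5}$$

or $T$ if there is none. For $t\in[t_k,t_{k+1}]$, Taylor's formula gives

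$$|x(t)-x(t_k)-(t-t_k)\dot x(t_k)|\le\delta.$$

Thus $|x(t)|_{S_k}\le\delta$ on $[0,t_{k+1}]$. Along this arc, every $k$-compatible frame therefore has $|y_i|\le\delta$ for all $i>k$. This has two consequences.

First, for the chosen frame,

$$|x(t_{k+1})-x^*|^2\ge(N-k)(1-\delta)^2\ge\tfrac{18}{49}N>R^2/4.$$

Hence $t_{k+1}<T$, and (5) holds at $t_{k+1}$.

Second, since $(2+\eta)\delta<\eta/2$, all links with $i>k$ vanish on a neighborhood of the arc, for every $k$-compatible frame. The other terms of (4) involve only $w_1,\dots,w_{k+1}$. Set

$$S_{k+1}=S_k+\operatorname{span}\{w_{k+1},x(t_{k+1}),\dot x(t_{k+1})\}.$$

Every $(k+1)$-compatible frame is $k$-compatible, so its objective agrees with the chosen one near the arc. By Definition 3.2, it produces the same input on $[0,t_{k+1}]$. This completes the induction.

The frame chosen at step $k=\lfloor N/2\rfloor$ yields $K=\lfloor N/2\rfloor+1$ consecutive intervals satisfying (5). By the Cauchy–Schwarz inequality,

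$$T\int_0^T|u|\,dt\ge K^2\delta\ge\frac{\eta N^2}{28}.$$

Dividing by $R=\sqrt N$ proves the claim. ∎

*Proof of Theorem 3.3, item 1:* For $L=\frac\mu2|x-x^*|^2$ with $|x^*|=R$, we have $T\int|u|\ge|x(T)|\ge R/2$. This suffices if $n=1$ or $\kappa<49$, since then $\Gamma<3$. Otherwise, choose

$$N=\Big\lfloor\min\Big\{\frac n2,\frac{\sqrt\kappa}7\Big\}\Big\rfloor,\qquad b=\log\frac{\kappa}{18N^2},\qquad\eta=\min\Big\{1,\frac bN\Big\}.$$

Then $b\ge\log(49/18)>1$, so $\eta\ge1/N$ and $18e^{\eta N}/\eta^2\le18e^bN^2=\kappa$. After rescaling, Lemma 3.5 gives the lower bound

$$\tfrac1{28}\min\{N^{3/2},\,b\sqrt N\}.$$

If $\sqrt\kappa/7\le n/2$, this is at least $\sqrt N/28\ge c\kappa^{1/4}$. If not, then $n/3\le N\le n/2$ and $2+\kappa/n^2\le2+5e^b\le e^{3b}$. The bound is then at least $c\min\{n^{3/2},\sqrt n\log(2+\kappa/n^2)\}$. ∎

### D. Matching Algorithms Using Only Measurements of $\nabla L$

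A *maneuver* is a feedback rule that starts and ends at rest and measures only $z_2$ and $\nabla L$. It obtains its displacement by integrating $z_2$, so we take its starting point as the origin. It has *effort at most $E$* if its duration and fuel have bounds, known in advance, whose product is at most $E$.

Maneuvers with efforts $E_i$ can be concatenated with total effort at most

$$\Sigma^2,\qquad\text{where }\Sigma=\sum_i\sqrt{E_i}.\tag{6}$$

Indeed, rescale the $i$th maneuver to fit a time slot of length $T\sqrt{E_i}/\Sigma$, waiting at rest if it finishes early. It then uses fuel at most $\sqrt{E_i}\,\Sigma/T$.

*Lemma 3.6: (Halving suffices) Suppose that, for every $r>0$, a maneuver with effort at most $Wr$ takes the plant from distance at most $r$ to distance at most $r/2$ from $\mathcal A_1$. Then $\mathcal E(n,\kappa)\le12W$.*

*Proof:* Apply (6) with $r=2^{-i}R$ for $i\ge0$, and note that $(1-2^{-1/2})^{-2}<12$. The resulting input is integrable, so the state is continuous at $T$. At the ends of the slots, the velocity is zero and the distance to the closed set $\mathcal A_1$ tends to zero. ∎

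**1) Two heavy balls in parallel.** The first algorithm uses a large and a small friction, as in [2], but adds the two velocities instead of switching between them. This is a continuous-time form of aggregated momentum [16]. What we need is a bound on its input.

*Lemma 3.7: (Parallel heavy balls) Let $f$ be $1$-strongly convex, with $\beta$-Lipschitz gradient, $\min f=0$, and $f(0)\le\Delta$. There is a maneuver, measuring $\nabla f$, with effort at most $C\beta^{1/4}\sqrt\Delta$, that ends with $f\le\Delta/8$.*

*Proof:* Write $g=\nabla f(x)$, and let $x^*$ be the minimizer. With $\lambda_0=2\sqrt\beta$ and $\lambda_1=1$, apply

$$u=\dot v_0+\dot v_1,\qquad\dot v_q=-\lambda_qv_q-g,\qquad v_q(0)=0,\quad q\in\{0,1\}.$$

Then $\dot x=v_0+v_1$. All integrals below are over $[0,t]$. Define

$$A_q:=-\int\langle g,v_q\rangle=\tfrac12|v_q(t)|^2+\lambda_q\int|v_q|^2\ge0.$$

We have $f(x(t))+A_0+A_1=f(0)\le\Delta$. In particular, $V=f+\frac12|v_0|^2+\frac12|v_1|^2$ is nonincreasing.

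To bound $V$, let $y=x+v_0/\lambda_0+v_1$, so that $\dot y=-(1+1/\lambda_0)g$. Then $\int\langle g,y-x^*\rangle\le\frac12|x^*|^2\le\Delta$. By convexity,

$$\int f\le\int\langle g,x-x^*\rangle\le\Delta+A_0/\lambda_0+A_1\le2\Delta.$$

Hence $tV(t)\le\int V\le5\Delta/2$, and $V(40)\le\Delta/16$.

To bound the input, put $I=\int|g|^2$ and $I_q=\int|\dot v_q|^2$. Expanding $|g|^2=|\dot v_q+\lambda_qv_q|^2$ gives

$$I_0,I_1\le I\le I_0+2\lambda_0A_0\le I_0+4\sqrt\beta\Delta.\tag{7}$$

The signal $g$ is locally Lipschitz, and (3) implies $|\dot g|^2\le\beta\langle\dot g,\dot x\rangle$ almost everywhere. Integrating by parts, and using $|g|\le\sqrt{2\beta\Delta}$ and $|\dot x|\le2\sqrt\Delta$, we obtain

$$\frac1\beta\int|\dot g|^2\le\langle g(t),\dot x(t)\rangle+2I-\lambda_0A_0-A_1\le3\sqrt\beta\Delta+2I.$$

Also, $\ddot v_0=-\lambda_0\dot v_0-\dot g$ gives $\frac d{dt}|\dot v_0|^2\le-\lambda_0|\dot v_0|^2+|\dot g|^2/\lambda_0$. Therefore

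$$I_0\le\frac{|g(0)|^2}{\lambda_0}+\frac1{\lambda_0^2}\int|\dot g|^2\le\frac74\sqrt\beta\Delta+\frac I2.$$

With (7), this yields $I\le12\sqrt\beta\Delta$ and $\int|u|^2\le48\sqrt\beta\Delta$. So the fuel used on $[0,40]$ is at most $44\beta^{1/4}\sqrt\Delta$.

At $t=40$, brake to rest at constant deceleration in time $1/(2\sqrt\beta)$. This uses fuel at most $\sqrt\Delta/2$ and moves the plant by at most $\sqrt\Delta/(8\sqrt\beta)$. Since $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz, the final value is at most $\big(\frac14+\frac1{8\sqrt2}\big)^2\Delta<\Delta/8$. ∎

We combine this lemma with a decreasing regularization, a standard device; see [17].

*Proposition 3.8: (Dimension-free descent) Let $L$ satisfy (A1) and (A2), and let $\theta\ge1$. There is a maneuver with effort at most $C\theta^{1/4}R$ that ends with $L(x)\le4\ell R^2/\theta$ and $|x|\le3R$.*

*Proof:* Let $\alpha_j=4^{-j}\ell$ and $L_j=L+\frac{\alpha_j}2|\cdot|^2$. Then $0\le\min L_j\le\alpha_jR^2/2$. We maintain $L_j(x_j)\le4\alpha_jR^2$, which holds at $x_0=0$.

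From $x_j$, apply Lemma 3.7 to $(L_j-\min L_j)/\alpha_j$, with $\beta=4^j+1$ and $\Delta=4R^2$. This takes effort at most $C2^{j/2}R$, and the endpoint satisfies

$$L_{j+1}(x_{j+1})\le L_j(x_{j+1})\le\alpha_jR^2=4\alpha_{j+1}R^2.$$

Stop at $j=\lceil\log_4\theta\rceil$. The maintained inequality gives both conclusions about $x$, and (6) gives the effort. ∎

**2) Chasing an aim point.** The second algorithm imposes $\dot x=\zeta-x$, as in the averaging form of accelerated flows [18]. Its fuel is then controlled by the path length of the aim point $\zeta$, which we select using Theorem 2.1.

The difficulty is that the controller does not know how much descent remains available. Demanding too much can exclude every minimizer from the chased sets, and nested sets cannot recover from such an error. We therefore give each round of the algorithm its own slack coordinate, adapting the lifting used for the perceptron in [19].

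*Proposition 3.9: (Descent with little fuel) Let $L$ satisfy (A1), with $\min L=0$, $L(0)\le\Delta$, and a minimizer $x^*\in D\mathbb B$, where $\Delta,D>0$ are known. For each $m\ge1$, there is a maneuver that ends with $L\le2e^{-m}\Delta$, has duration at most $C\chi^2m$, and uses fuel at most $C\chi^2\sqrt{n+m}\,D$. The total increase of $L$ along the maneuver is at most $e^{-m}\Delta$.*

*Proof:* Set

$$N=n+\lceil m\rceil,\qquad J=2000\chi^2N,\qquad b=\frac D{5\sqrt N},\qquad h=\min\Big\{1,\frac{e^{-m}\Delta}{24\ell D^2}\Big\}.$$

Run the rule of Theorem 2.1 in $\mathbb R^n\times\mathbb R^J$, starting from $K_0=2D\mathbb B$. Denote its current point by $(\zeta,\sigma)$. Apply $u=\dot\zeta-z_2$, so that $\dot x=\zeta-x$.

The controller also stores a demanded descent rate $\varepsilon$, initially $\Delta$, and works in rounds $j=1,2,\dots$. At the start of round $j$, it chooses $s_j\in\{-1,1\}$ with $s_j\sigma_j\le0$. It then repeats the following steps.

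- *Flight.* While $\langle\nabla L(x),\zeta-x\rangle<-\varepsilon$, hold $\zeta$ constant and let $\dot\varepsilon=\varepsilon$.

- *Cut.* When that inequality fails, intersect the current body with the halfspace
$$\Big\{(\zeta',\sigma'):\ \langle\nabla L(x),\zeta'-x\rangle\le-3\varepsilon\big(1-s_j\sigma'_j/b\big)\Big\}.\tag{8}$$
If the intersection has empty interior, brake to rest at constant deceleration in time $h$, and stop. Otherwise, pass it to the chasing rule.

- *Transition.* After the $i$th cut overall, move $(\zeta,\sigma)$ linearly to the newly selected point in time $2^{-i}h$, holding $\varepsilon$ constant. If now $s_j\sigma_j\ge b/3$, multiply $\varepsilon$ by $e^{-m/N}$ and begin round $j+1$.

*Step 1: Fuel and number of rounds.* The total movement of $(\zeta,\sigma)$ is at most $2\chi D\sqrt{2J}$. From $\dot z_2=\dot\zeta-z_2$ and $z_2(0)=0$, we get

$$|z_2(t)|+\int_0^t|z_2|\le\int_0^t|\dot\zeta|.$$

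So the fuel, including braking, is at most $4\chi D\sqrt{2J}$, as required. Each completed round involves a movement of at least $b/3$. Hence at most $30\chi\sqrt{2NJ}<J$ rounds are completed, and the slack coordinates never run out.

*Step 2: Near monotonicity.* Both $\zeta$ and $x$ remain in $2D\mathbb B$. This includes braking, which moves $x$ only part of the way toward $\zeta$. Thus $|\dot x|\le4D$ and $|\nabla L(x)|\le3\ell D$. The value of $L$ can increase only during transitions and braking, which together last at most $2h$. Its total increase is therefore at most $e^{-m}\Delta$.

Let $G(t)$ be $L(x(t))$ minus the total increase up to time $t$. Then $G$ is nonincreasing, $G(0)\le\Delta$, and

$$G\le L(x)\le G+e^{-m}\Delta,\qquad\dot G\le-\varepsilon\ \text{ during flight}.\tag{9}$$

*Step 3: Duration and termination.* By (9), $\varepsilon+G$ is nonincreasing and $G\ge-\Delta$, so $\varepsilon\le3\Delta$. In round $j$, after total flight time $\tau$, we have $\varepsilon=\Delta e^{\tau-(j-1)m/N}$. Consequently,

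$$\tau\le\log3+2000\chi^2m,\qquad\varepsilon\ge\Delta e^{-2000\chi^2m}.$$

At a cut, $s_j\sigma_j<b/3$, so the current point violates the inequality in (8) by at least $\varepsilon$. Its distance to that halfspace is at least $\varepsilon/(3\ell D+3\varepsilon/b)$, which is bounded away from zero. Since the total movement is bounded, there are finitely many cuts. The algorithm therefore stops, after time at most $\tau+2h\le C\chi^2m$.

*Step 4: Accuracy.* By (9), it suffices to show that $G\le e^{-m}\Delta$ at the last cut. Suppose otherwise, so that $G>e^{-m}\Delta$ up to that time. Call a round *optimistic* if $G\le3\varepsilon$ at one of its cuts. We count these rounds using

$$\Psi=\big(\log(9\varepsilon/G)\big)_+.$$

Within a round, $\Psi$ is nondecreasing. At the end of a completed optimistic round, $\Psi\ge\log3>m/N$, so the reduction of $\varepsilon$ lowers $\Psi$ by exactly $m/N$. At the end of any other round, $\Psi$ does not increase.

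During flight with $\Psi>0$, (9) gives $-\dot G/G\ge\varepsilon/G>1/9$, and hence

$$\dot\Psi=1-\dot G/G\le-10\,\dot G/G.$$

The bound $\dot\Psi\le-10\,\dot G/G$ also holds almost everywhere during transitions and where $\Psi=0$. The initial value of $\Psi$ is $\log9+\log(\Delta/G(0))$. Thus its initial value and all its increases sum to at most $\log9+10m\le13m$. There are therefore at most $13N$ completed optimistic rounds, and at most $14N$ optimistic rounds in all.

Define $\sigma_j^*=2s_jb$ for optimistic rounds and $\sigma_j^*=0$ for all other indices. Then

$$|(x^*,\sigma^*)|^2\le D^2+56Nb^2<4D^2.$$

At every cut, convexity gives $\langle\nabla L(x),x^*-x\rangle\le-L(x)$. In an optimistic round, this is at most $0$, while the right side of (8) at $\sigma^*$ is $3\varepsilon$. In any other round, $-L(x)\le-G<-3\varepsilon$.

So $(x^*,\sigma^*)$ lies in the interior of $K_0$ and strictly satisfies all of the finitely many cuts, including the last. This contradicts the stopping condition. ∎

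*Proof of Theorem 3.3, item 2:* By (A3), reaching $L\le\mu R^2/8$ halves the distance bound $R$. Proposition 3.8 with $\theta=32\kappa$ does so with effort at most $C\kappa^{1/4}R$.

Alternatively, let $\Lambda=\log(2+\kappa/n^2)$, which is at most $2n$ because $\kappa\le e^n$. Apply Proposition 3.8 with $\theta=n^2$. From its endpoint, apply Proposition 3.9 with

$$D=4R,\qquad\Delta=4\ell R^2/n^2,\qquad m=\Lambda+\log64\le7\Lambda\le14n.$$

The final value is at most $2e^{-m}\Delta\le\mu R^2/8$. By (6), the effort is at most $C\chi^4\sqrt n\Lambda R$.

Since $\chi$ is absolute and $\sqrt n\Lambda\le2n^{3/2}$, the better of the two maneuvers has effort at most $C\Gamma R$. Both work for every $R$, so Lemma 3.6 completes the proof. ∎

*Remark 3.10:* Theorem 2.1 is needed only to avoid logarithmic losses. With the earlier rule of [10], one can take $\chi=O(\sqrt{\log2N})$ in Proposition 3.9. Item 2 then follows with an additional factor of order $\log^2(2n)$.

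## IV. Arrival Time under Input Saturation

We now give an algorithm whose performance does not depend on $\kappa$. It uses cuts through Gaussian centroids, as in [10], together with a recursion over length scales that makes each cut deep.

*Proposition 4.1: (Halving with a bounded input) Let Assumption 3.1 hold, and let $\bar u>0$. There is a maneuver with $|u|\le\bar u$ and duration at most $C(n\log2n)^{3/4}\sqrt{R/\bar u}$ that ends with $|x|_{\mathcal A_1}\le R/2$.*

*Proof:* Let $M\ge n$ be the least integer with $M>3n\log(24M^2)$. Then $M\le Cn\log2n$. Set $\rho=1/(4M^2)$ and $r_j=2R\rho^{J-j}$ for $0\le j\le J$, with $J$ so large that $r_0\le R/(4\kappa)$.

We define procedures $\mathrm{Cut}_j(x)$ that start at rest at $x$. Each either stops the whole maneuver at rest within $R/2$ of $\mathcal A_1$, or returns to rest at $x$ with a unit vector $a$ such that

$$\langle a,x^*-x\rangle\le-r_j\qquad\text{for all }x^*\in\mathcal A_1.\tag{10}$$

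Since $r_J=2R$, the call $\mathrm{Cut}_J(0)$ cannot return such a vector, and so it achieves the goal.

The procedure $\mathrm{Cut}_0(x)$ measures $g=\nabla L(x)$. If $|g|\le\mu R/4$, it stops the maneuver. This is correct because $\frac\mu2|x|^2_{\mathcal A_1}\le L(x)\le|g|\,|x|_{\mathcal A_1}$. Otherwise it returns $a=g/|g|$. By (3), $\langle a,x^*-x\rangle\le-|g|/\ell\le-r_0$.

For $j\ge1$, write $r=r_j$, and let $\nu$ be the Gaussian measure with mean $x$ and covariance $(16r^2/M)I$. Start with $P_0=\mathbb R^n$. For $i=0,\dots,M-1$, move to the mean $x_i$ of $\nu$ conditioned on $P_i$, obtain $a_i$ from $\mathrm{Cut}_{j-1}(x_i)$, and set

$$P_{i+1}=P_i\cap\{y:\langle a_i,y-x_i\rangle\le0\}.$$

Then return to $x_0=x$ through the points $x_i$ in reverse order.

By induction, the polyhedron

$$Q=\{y:\langle a_i,y-x_i\rangle\le-\rho r\ \text{ for all }i\}$$

contains $\mathcal A_1$. We claim that $|x|_Q>r$. Suppose $y\in Q$ and $|y-x|\le r$. Then $P_M$ contains $y+\rho r\mathbb B$, and hence a cube of side $2\rho r/\sqrt n$ lying within $2r$ of $x$. Bounding the Gaussian density on this cube gives

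$$\nu(P_M)\ge e^{-M/8}\Big(\frac{\rho\sqrt M}{2\sqrt{2\pi n}}\Big)^n\ge e^{-M/8}(\rho/6)^n>e^{-11M/24}.$$

But Lemma 2.2 gives $\nu(P_M)\le(1-1/e)^M<e^{-11M/24}$. This proves the claim. The unit vector pointing from the nearest point of $Q$ to $x$ therefore satisfies (10), and it is returned.

It remains to bound the duration $S_j$ of $\mathrm{Cut}_j$. By Lemma 2.2, each conditioned measure has density at most $e$ relative to the preceding one. The covariance bound and Jensen's inequality then give

$$|x_{i+1}-x_i|\le4\sqrt e\,r/\sqrt M\le7r/\sqrt M.$$

A rest-to-rest move of length $d$ takes time $2\sqrt{d/\bar u}$. Apart from its recursive calls, the procedure makes at most $2M$ moves. Thus $S_0=0$ and

$$S_j\le11M^{3/4}\sqrt{r_j/\bar u}+MS_{j-1}.$$

Since $M\sqrt\rho=1/2$, induction yields $S_j\le22M^{3/4}\sqrt{r_j/\bar u}$. Taking $j=J$ completes the proof. ∎

*Proof of Theorem 3.3, item 3:* For $\kappa\ge e^n$, we have $\Gamma\ge cn^{3/2}$, so item 1 gives the lower bound. The maneuver of Proposition 4.1 has effort at most $C(n\log2n)^{3/2}R$. Lemma 3.6 gives the upper bound. ∎

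*Theorem 4.2: (Minimax arrival time) Let $T^*$ be the infimum of the horizons $T$ for which some controller with $|u|\le\bar u$ achieves $z(T)\in\mathcal A_1\times\{0\}$ for all $L\in\mathcal F$. Then*

$$c\sqrt{\Gamma(n,\kappa)}\le T^*\sqrt{\bar u/R}\le C(n\log2n)^{3/4}.$$

*For $\kappa\ge e^n$, the left side is at least a constant multiple of $n^{3/4}$.*

*Proof:* The lower bound follows from $T\int_0^T|u|\le\bar uT^2$ and Theorem 3.3. For the upper bound, apply Proposition 4.1 successively with distance bounds $2^{-i}R$. The durations form a convergent geometric series, and the state arrives as in Lemma 3.6. ∎

By comparison, time $2\sqrt{R/\bar u}$ suffices in every dimension when a minimizer is known.

## V. Conclusion and Future Work

For deterministic controllers and smooth convex objectives with quadratic growth, we determined the minimax effort of optimization with a double integrator. The result is sharp up to absolute constants for $\kappa\le e^n$, and up to a factor of order $\log^{3/2}(2n)$ beyond that range. The lower bound applies to hybrid heavy ball algorithms with any number of modes and any deterministic switching logic based on local measurements.

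Our algorithms establish what is achievable with exact measurements and unrestricted computation. They use the constants $\mu$, $\ell$, and $R$, and exact arrival involves infinitely many stages, although finitely many suffice for any positive tolerance. We have not proved robustness to noise in the sense of [2]. Other open questions are whether the remaining logarithm is necessary, whether randomization lowers the effort, and what the minimax arrival time under saturation is for $\kappa<e^n$.
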